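# Causal Discovery from One Trajectory under Time-Varying Delays and Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series is usually recorded once, so freely changing delays and strengths cannot be estimated, and they act as hidden confounders. We show when the summary causal graph can still be recovered. We study additive autoregressive models with positive bounded delays, strengths bounded above and away from zero, and bounded baselines. These may vary in any way that is independent of the noise. The noise is i.i.d. over time, with an unknown density that is locally bounded below, and the process is recurrent.

In this setting one trajectory identifies acyclic summary graphs, without faithfulness. With feedback it does so under any of five further conditions, such as bounded mechanisms with Gaussian noise. Some condition is needed: we construct two feedback models with different graphs and the same law. For saturating mechanisms that vary by at least $\beta$, bounded in-degree, regular noise tails, and autoregression along cycles, a pairwise test recovers the graph on $N$ variables from $\beta^{-O(1/\beta)}\log^2N$ observations. In the worst case, every method needs $\beta^{-\Omega(1/\beta)}$.

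## 1 Introduction

The mechanisms behind a time series rarely stay the same. An effect may arrive sooner or later, and it may be stronger or weaker. Causal discovery usually copes with such changes by modeling them, as persistent regimes [12], smooth functions of time [7, 9], or a stochastic process of known form [8].

Cornanguer, Kaltenpoth and Vreeken [6] introduced a model in which each observation of a parent emits one effect after a time-dependent delay. They prove identifiability from the joint distribution for a fixed delay function. Access to that distribution amounts to repeating the series with identical delays. For a single series, their consistency theorem assumes Markov delays and an identifiable hidden Markov model. They leave open whether varying delay and varying strength can be combined without losing identifiability.

We study this question for the summary graph, from one trajectory, with no model for the changes. Changes on different edges may then be synchronized and imitate causal links. What remains usable is that every emitted effect arrives. Sum the child over the window in which the effect of an observation must land. If the mechanisms are bounded, this sum is noise plus a bounded signal. Confounding and mediation only reweight the values that the signal can take, whereas a direct effect moves its largest value. Feedback complicates this argument, because the child's noise can return into the signal within the window.

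Our contributions, under the assumptions of Sec. 3.1, are:

1. identifiability from one trajectory for acyclic graphs and for five classes with feedback;
2. an exact counterexample with feedback, which shows that identifiability can be lost;
3. a pairwise test, BRINK, and a matching lower bound, which give the sample complexity $\beta^{-\Theta(1/\beta)}$ for the class of saturating models in Sec. 4.1.

## 2 Preliminaries

We first fix the object to be recovered and what it means to recover it.

### 2.1 Causality in Time Series

We observe variables $X^1,\dots,X^N$ at times $t=1,2,\dots$. The *summary causal graph* has an edge $i\to j$, for $i\ne j$, when past values of $X^i$ enter the equation of $X^j$. It may contain cycles. We write $\mathrm{Pa}(j)$ for the parents of $j$, which never include $j$ itself.

**Definition 2.1 (Identifiability from one trajectory).** A class of models is identifiable from one trajectory if any two of its members with different summary graphs induce mutually singular laws on infinite trajectories.

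Our classes allow the time-varying parameters to be random, with any joint law. The definition therefore requires telling graphs apart without knowing the realized parameters.

### 2.2 Transforms

For a finite measure $\pi$ on $\mathbb R$, let $\hat\pi(\xi)=\int e^{\mathrm i\xi v}\,d\pi(v)$. If $\pi$ has compact support, then $\hat\pi$ is entire, and we write $\mathcal L_\pi(\lambda)=\hat\pi(-\mathrm i\lambda)=\int e^{\lambda v}\,d\pi(v)$. The supports of nonzero, compactly supported positive measures add under convolution.

## 3 Theory

In this section we state the model and give positive and negative results on its identifiability.

### 3.1 Causal Model

Given a maximum delay $\tau$ and fixed initial values, let

$$X^j_t=a_jX^j_{t-1}+m^j_t+\varepsilon^j_t,\qquad m^j_t=b_j(t)+\sum_{i\in\mathrm{Pa}(j)}\sum_{\ell=1}^{\tau}w_{ij}(t-\ell,\ell)\,f_{ij}(X^i_{t-\ell}).\tag{1}$$

The effect emitted at time $s$ arrives at $s+\ell$ with weight $w_{ij}(s,\ell)\ge0$, and its *strength* is $\sum_\ell w_{ij}(s,\ell)$. The *baseline* $b_j(t)$ is the strength of a constant input, and it can represent a time-dependent confounder as in [7]. We call the collection of all weights and baselines the *schedule*.

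The model of [6] with positive delays is the case $w_{ij}(s,\ell)=\mathbb 1[g_{i\to j}(s)=\ell]$ and $b_j=0$. Eq. (1) also allows effects to cross or to spread over several lags. We assume the following throughout.

- **A1 (Mechanisms).** $|a_j|<1$. Each $f_{ij}$ is right-continuous, bounded on bounded sets, and not constant.
- **A2 (Schedule).** The schedule is deterministic or random, and independent of the noise. For some constant $\kappa$, all strengths lie in $[1/\kappa,\kappa]$ and all baselines in $[-\kappa,\kappa]$.
- **A3 (Noise).** The $\varepsilon^j_t$ are independent and centered. Their density $p_j$ does not depend on $t$ and is bounded away from zero on bounded sets.
- **A4 (Recurrence).** Almost surely, for some $R$, the set $\mathcal T_R=\{s:|X^k_t|\le R\text{ for all }k\text{ and }s-\tau\le t<s\}$ has positive upper density.

For bounded mechanisms A4 is automatic, since the time averages of $|X^k_t|$ stay bounded. Changing finitely many entries of a deterministic schedule gives an equivalent law, so individual delays cannot be recovered. Our target is the summary graph.

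### 3.2 Identifiability

**Theorem 3.1 (Graph identifiability).** *Fix $N$ and $\tau$, and assume A1–A4. Each of the following conditions defines a class that is identifiable from one trajectory.*

- *(a) The graph has no directed cycle of length less than $\tau$. This includes all acyclic graphs.*
- *(b) Every mechanism is unbounded, for example linear or polynomial.*
- *(c) Every mechanism has finite limits at $\pm\infty$, and all $a_j\neq0$.*
- *(d) Every mechanism is bounded, and $\mathbb Ee^{\lambda|\varepsilon^j_t|}<\infty$ for all $j$ and $\lambda$.*
- *(e) Every edge has a single fixed delay.*
- *(f) Every mechanism is continuous, and the weights and baselines take finitely many values.*

Cases (a)–(d) let delays and strengths vary together. Case (e) is varying strength alone. Case (f) contains varying delay alone, for continuous mechanisms.

The proof is in App. A.1. Its starting point is that, when $X^j_s\in[y,y+1)$, solving the autoregression gives

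$$V_s:=\sum_{r=1}^\tau X^j_{s+r}=c_0y+\underbrace{c_0(X^j_s-y)+\sum_{r=1}^\tau c_rm^j_{s+r}}_{\text{signal }A_s}+\underbrace{\sum_{r=1}^\tau c_r\varepsilon^j_{s+r}}_{\text{noise }\Xi_s}.\tag{2}$$

Here $c_0=a_j+\dots+a_j^\tau$, and $c_r=1+a_j+\dots+a_j^{\tau-r}\in[1-|a_j|,\tau]$ for $r\ge1$. The signal is additive in the parents' values. If $i\to j$, then $X^i_s$ enters it as $\omega_sf_{ij}(X^i_s)$, where

$$\omega_s=\sum_\ell c_\ell\, w_{ij}(s,\ell)\ge(1-|a_j|)/\kappa$$

whatever the delay. Otherwise it does not enter at all.

With feedback, $A_s$ can depend on $\Xi_s$, and this can hide an edge completely.

**Theorem 3.2 (Loss of identifiability).** *For every $\lambda>0$ there are two models satisfying A1–A4, with $N=\tau=5$ and the same law of the whole trajectory, such that $Z\to Y$ is an edge of one while $Z$ is isolated in the other. Both have order-preserving delay functions, finitely many weights and baselines, threshold mechanisms, cycles of length two, $a_j=0$, and $\mathbb Ee^{\lambda|\varepsilon^j_t|}<\infty$.*

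Thus we cannot drop $a_j\ne0$ from (c), replace all exponential moments in (d) by any single one, or drop continuity from (f). Two of the bounds in A2 are needed even without feedback.

**Proposition 3.3.** *Identifiability fails for two variables and a fixed delay if baselines may be unbounded. It also fails if strengths may vanish, even when the edge is active half of the time.*

Both results are proved in App. A.2 and A.4.

## 4 Algorithm

We now turn the argument into an estimator, BRINK, with a finite-sample guarantee.

### 4.1 Overview

For an integer $L\ge8$ and $0<\beta\le\frac12$, let $\mathcal M(L,\beta)$ contain the models that satisfy A1–A4 and the following.

- **B1.** The quantities $\tau$, $\kappa$, $|\mathrm{Pa}(j)|$ and the absolute initial values are at most $L$. Moreover $|a_j|\le1-1/L$, and $|a_j|\ge1/L$ if $j$ lies on a directed cycle.
- **B2.** Each mechanism $f$ satisfies $|f|\le L$ and *saturates*: it is constant on $(-\infty,-L]$ and on $[L,\infty)$. There are intervals $I_0,I_1\subset(-L,L)$ of length $\beta$ with $\inf_{I_1}f-\sup_{I_0}f\ge\beta$.
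- **B3.** $\mathbb E|\varepsilon^j_t|\le L$, $p_j\le L$, and $p_j(u)\ge L^{-1}P(|\varepsilon^j_t|>x)^L$ whenever $x\ge0$ and $|u|\le2x+1$.

Gaussian, Laplace and integrable Student noise satisfy B3 for suitable $L$. BRINK knows only $L$ and $\beta$. It sets $\tau=L$, which amounts to padding with zero weights, and uses

$$\lambda=\frac{L^2\ln(2\Gamma^2)}{\beta},\qquad d=\lceil C_1\lambda\rceil,\qquad\delta=\beta^{C_2/\beta},\qquad\rho=\delta^{C_3}.$$

The constants $\Gamma,C_1,C_2,C_3$, and $D$ below, depend only on $L$ and are fixed in App. A.3.

### 4.2 Window Statistics

Fix a pair $i\neq j$ and observations up to time $T+L$. After a large shock to $X^j$, autoregression keeps its outgoing mechanisms saturated, which suspends feedback. We therefore choose the largest integer $y\ge0$ for which

$$\mathcal S_y=\{s\le T:\ |X^j_{s-1}|<L,\ X^j_s\in[y,y+1)\}$$

has at least $\rho T$ elements. If there is none, we report no edge. For each cell $I\subset(-L,L)$ of a grid of mesh $\beta/2$, we compute

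$$\Phi_I(\xi)=\frac1{|\mathcal S_y|}\sum_{s\in\mathcal S_y}\mathbb 1[X^i_s\in I]\,e^{\mathrm i\xi V_s}\qquad\text{at }\ \xi_r=\frac{r}{2L^3d},\quad r=0,\dots,d.\tag{3}$$

### 4.3 Causal Edge Discovery

An ordered pair of cells $(I,J)$ is *explained* if there are positive measures $\nu_0,\nu_1$ on $[-D,D]$, with masses in $[\beta/\Gamma,1]$, such that

$$\mathcal L_{\nu_1}(\lambda)\le\Gamma\mathcal L_{\nu_0}(\lambda),\qquad|\Phi_J(\xi_r)\hat\nu_0(\xi_r)-\Phi_I(\xi_r)\hat\nu_1(\xi_r)|\le2\delta\quad\text{for all }r.\tag{4}$$

The first condition is what a bounded reweighting would satisfy. The second cancels the unknown noise. BRINK reports $i\to j$ exactly when some pair of cells is not explained.

### 4.4 Algorithmic Properties

**Consistency.** The following guarantee holds uniformly over schedules (App. A.3).

**Theorem 4.1 (Graph recovery).** *There is $C=C(L)$ such that, for every model in $\mathcal M(L,\beta)$ with $N\ge2$ and every $\alpha\in(0,1)$, BRINK returns the true summary graph with probability at least $1-\alpha$ whenever $T\ge\beta^{-C/\beta}\log^2(N/\alpha)$.*

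Each decision uses only two series. Direct edges between observed variables are therefore recovered even if the other variables of the system are hidden.

**Complexity.** For each pair, BRINK computes the averages (3) and solves $O(\beta^{-2})$ convex feasibility problems whose size does not depend on $N$ or $T$. Its dependence on $\beta$ is optimal up to the constant in the exponent (App. A.4).

**Theorem 4.2 (Lower bound).** *There is $c>0$ such that, for all small $\beta$ and $T\le\beta^{-c/\beta}$, every estimator errs with probability at least $1/3$ on some two-variable model in $\mathcal M(L,\beta)$ with a deterministic schedule.*

For fixed $N$ and $L$, the smallest $\beta$ that permits uniform recovery is thus of order $\log\log T/\log T$.

## 5 Related Work

Varying delays were introduced into structural causal discovery in [6]. For varying strengths, Huang et al. [8] prove identifiability of linear models whose coefficients follow an autoregression. Switching models are identifiable with finitely many regimes and analytic Gaussian transitions [1], with extensions to several lags and to exponential families [2, 10]. Rabel and Runge [12] show that recovering regime structure needs some assumption, and use persistence. These works recover more than the summary graph, and some allow instantaneous effects. They do not cover a continuum of arbitrarily varying strengths combined with unknown noise.

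The closest idea is due to Janzing et al. [11]. For i.i.d. data, they show that additive noise with super-exponential tails makes a direct link distinguishable from a link through a variable of compact range. They also note that their criterion fails for heavier tails. Our case (d) adapts their idea to time series, and the other cases remove the tail condition. Related uses of tails appear in sensitivity analysis [13], identification at infinity [5], and deconfounding with outliers [3].

Canceling an unknown convolution factor by cross-multiplication comes from blind channel identification [15]. Moment matching under Gaussian noise is a standard route to lower bounds [4, 14].

## 6 Conclusion

Within A1–A4, delays and strengths may vary together without any temporal model, and one trajectory still determines the summary graph in the acyclic case and in several classes with feedback. Feedback can destroy this guarantee. For the class $\mathcal M(L,\beta)$, the worst-case sample size is $\beta^{-\Theta(1/\beta)}$. It remains open whether continuity of the mechanisms alone suffices for identifiability.

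## A Appendix

Throughout, $\mathcal F_t$ is the σ-field generated by the entire schedule and the observations up to time $t$.

### A.1 Causal Model Identifiability

*Proof of Theorem 3.1.* Let $M$ and $M'$ lie in the same class, and let $i\to j$ be an edge of $M$ but not of $M'$. Suppose that their laws are not mutually singular. Primes mark quantities of $M'$.

**Step 1: A common trajectory.** Let $P_s$ and $\mathbb E_s$ denote conditioning on $\mathcal F_{s-1}$ and $X^j_s$, in the version given by Eq. (1). For integers $R,y\ge0$ put

$$\mathcal T=\{s\in\mathcal T_R:X^j_s\in[y,y+1)\}.$$

We use $y=0$ except in case (c).

A *pattern* $H$ requires finitely many coordinates $X^k_{s+r}$, with $r\ge0$ and other than $X^j_s$, to lie in given bounded open intervals with rational endpoints. Every pattern satisfies

$$\inf_{s\in\mathcal T}P_s(H)>0.\tag{5}$$

To see this, assign intervals to the remaining coordinates as well, up to the last time involved. All successive conditional means are then bounded. By A3, each coordinate hits its interval with probability bounded below.

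If all mechanisms are bounded and $H$ does not involve $X^j$, we need not constrain $X^j$. In that case (5) holds uniformly in $y$, and also conditionally on the noise of $X^j$.

Let $U_s=\mathbb 1_H\psi(V_s)$, where $V_s$ is a finite sum of coordinates $X^j_{s+r}$ and $\psi(v)=e^{\mathrm i\xi v}$ with $\xi$ rational. In case (d) we also allow $\psi(v)=e^{\lambda v}$ with $\lambda\in\mathbb N$. Along each residue class of a large enough modulus, $\mathbb 1[s\in\mathcal T](U_s-\mathbb E_sU_s)$ is a martingale difference sequence with bounded variance. Its time average therefore tends to zero almost surely. The same argument, with A3 and A4, shows that for some $R$ the set $\mathcal T$ has positive upper density for every $y$.

These are countably many almost sure statements. The pairs of schedule and trajectory that satisfy them contain a σ-compact set of full measure, whose projection is a Borel set of trajectories of full measure. Since the laws are not singular, the projections for $M$ and $M'$ meet. Fix a trajectory in both, with a corresponding schedule for each model.

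Choose horizons along which the density of $\mathcal T$ has a positive limit. Let $\langle\cdot\rangle$ be the limiting average over $s\in\mathcal T$ along them, passing to subsequences when needed. Then

$$\langle\mathbb E_sU_s\rangle=\langle\mathbb E'_sU_s\rangle.\tag{6}$$

**Step 2: Canceling the noise.** We use two kinds of outcome.

- The *window outcome* is $V_s$ from Eq. (2). Its *cause* is $X^i_s$.
- The *one-step outcome* at lag $\ell$ is $V_s=X^j_{s+\tau+\ell}=A_s+\Xi_s$, with $\Xi_s=\varepsilon^j_{s+\tau+\ell}$. Its cause is $X^i_{s+\tau}$. We use it with patterns that constrain exactly the coordinates at times $s+1,\dots,s+\tau+\ell-1$.

In both cases the law $q$ of $\Xi_s$ does not depend on $s$. Call $H$ *clean* if $A_s$ is bounded on $H$, uniformly over $s\in\mathcal T$, and $(\mathbb 1_H,A_s)$ is independent of $\Xi_s$ under $P_s$. One-step patterns are always clean.

Let $H_0,H_1$ be clean in both models for the same outcome. Define the weak limits $\pi_b=\langle P_s(H_b,\,A_s\in\cdot)\rangle$, and let $S_b$ be their supports. By (5) these measures are nonzero.

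For $y=0$, Eq. (6) gives $\hat q\hat\pi_b=\hat q'\hat\pi'_b$, and hence $\hat q\hat q'(\hat\pi_1\hat\pi'_0-\hat\pi_0\hat\pi'_1)=0$. The factor $\hat q\hat q'$ is nonzero near the origin and the other factor is entire. Therefore

$$\pi_1*\pi'_0=\pi_0*\pi'_1,\qquad S_1+S'_0=S_0+S'_1.\tag{7}$$

**Step 3: Direct effects move the maximum.** By A1 there are rational intervals $I_0,I_1$ with $\inf_{I_1}f_{ij}>\sup_{I_0}f_{ij}$. Suppose that:

- $H_0$ and $H_1$ put the cause in $I_0$ and $I_1$ respectively, and otherwise agree;
- they constrain every coordinate, not fixed by the conditioning, that enters $A_s$ or $A'_s$ through an unbounded function;
- the coefficient of $f_{ij}(\text{cause})$ in $A_s$ is bounded away from zero.

Under $P_s$, the signal is a bounded constant plus a combination of fixed right-continuous functions of distinct coordinates, with bounded nonnegative coefficients. Let $u_{s,b}$ be its value when each function is replaced by its supremum over the range that $H_b$ allows. Then $u_{s,1}\ge u_{s,0}+\Delta$ for a constant $\Delta>0$, while $u'_{s,1}=u'_{s,0}$.

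By right-continuity, a fixed pattern refining $H_b$ forces $A_s\ge u_{s,b}-\Delta/3$. By (5), there is thus $c>0$ such that, for all $\lambda>0$ and $s\in\mathcal T$,

$$c\,e^{\lambda(u_{s,b}-\Delta/3)}\le\mathbb E_s[\mathbb 1_{H_b}e^{\lambda A_s}]\le e^{\lambda u_{s,b}},\tag{8}$$

and likewise in $M'$. Comparing $b=0$ with $b=1$ for each $s$ and averaging gives

$$\mathcal L_{\pi_1}(\lambda)\ge c\,e^{2\lambda\Delta/3}\mathcal L_{\pi_0}(\lambda),\qquad\mathcal L_{\pi'_1}(\lambda)\le c^{-1}e^{\lambda\Delta/3}\mathcal L_{\pi'_0}(\lambda).\tag{9}$$

For large $\lambda$, this is incompatible with (7).

**Step 4: The six cases.** For any edge $k\to j$ of $M$, some lag $\ell$ has $w_{kj}(s+\tau,\ell)\ge1/(\kappa\tau)$ for a positive limiting fraction of $s\in\mathcal T$. Call such a lag *frequent*.

*Case (b).* We show, in any of the classes, that $j$ has the same parents with unbounded mechanisms in both models. Suppose that $f_{kj}$ is unbounded in $M$ and is bounded or absent in $M'$. Use the one-step outcome at a frequent lag. Let $H_0$ put all coordinates in $(-1,1)$. Let $H_1$ instead put $X^k_{s+\tau}$ in an interval on which $|f_{kj}|\ge B$.

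The sets $S_0,S'_0,S'_1$ lie in a bounded interval that does not depend on $B$. By (7), so does $S_1$. But by (5), $\pi_1$ charges points of modulus at least $B/(\kappa\tau)-O(1)$. Large $B$ gives a contradiction. The same holds with the models exchanged.

*Case (f).* Use the one-step outcome at a frequent lag of $i\to j$. Let $H_0$ put all coordinates in $(-\eta,\eta)$. Let $H_1$ instead put the cause in $(z-\eta,z+\eta)$, with $z$ rational. Let $\Lambda$ be the finite set of values that $A_s$ or $A'_s$ can take when all coordinates are zero.

As $\eta\to0$, the sets $S_0,S'_0,S'_1$ lie within $o(1)$ of $\Lambda$. By (7), $S_1$ lies within $o(1)$ of $\Lambda+\Lambda-\Lambda$. It also contains a point within $o(1)$ of $\Lambda+w\,(f_{ij}(z)-f_{ij}(0))$, for one of finitely many weights $w>0$. So $f_{ij}$ takes finitely many values on the rationals. Being continuous, it is constant, which contradicts A1.

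*Case (e).* Use the one-step outcome at the delay of $i\to j$ in $M$. Put the cause in $I_b$ and all other coordinates in $(-1,1)$. Both (7) and (9) hold, a contradiction.

*Case (a).* Use the window outcome. Let $H_b$ require $X^i_s\in I_b$, and also $X^k_t\in(-1,1)$ for $s\le t<s+\tau$ and every parent $k$ of $j$ with an unbounded mechanism. By case (b), these parents are the same in both models, so they exclude $i$.

The noise of $X^j$ after time $s$ can reach a parent of $j$ by time $s+\tau-1$ only if $j$ lies on a cycle of length less than $\tau$. The patterns are therefore clean in both models. Again both (7) and (9) hold.

*Case (d).* Use the window outcome with $H_b=\{X^i_s\in I_b\}$. Eq. (8) holds conditionally on the noise of $X^j$. Multiply it by $e^{\lambda\Xi_s}$ and take expectations. The two inequalities (9) then hold for $\langle\mathbb E_s[\mathbb 1_{H_b}e^{\lambda V_s}]\rangle$ and $\langle\mathbb E'_s[\mathbb 1_{H_b}e^{\lambda V_s}]\rangle$. These positive quantities agree by (6), a contradiction for large $\lambda$.

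*Case (c).* Use the same outcome and patterns as in (d), and let $y\to\infty$. Define the system *cut at $s$* by replacing each $f_{jk}(X^j_t)$, for $t>s$, with the limit of $f_{jk}$ at $\mathrm{sign}(a_j^{t-s})\infty$. In the cut system the patterns are clean, and (8) holds uniformly in $y$. Define $\pi_b$ and $\pi'_b$ from the cut systems.

For bounded values of the noise of $X^j$, we have $X^j_{s+r}=a_j^ry+O(1)$ for $r\le\tau$. At any common history, the conditional means in the true and cut systems then differ by $o(1)$, uniformly in $s$. Translation is continuous in $L^1$, so the two conditional laws of $(X^i_s,V_s)$ are $o(1)$ apart in total variation. Eq. (6) now gives

$$e^{\mathrm i\xi c_0y}\hat q\hat\pi_b-e^{\mathrm i\xi c'_0y}\hat q'\hat\pi'_b\to0,\qquad\text{hence}\qquad\hat q\hat q'(\hat\pi_1\hat\pi'_0-\hat\pi_0\hat\pi'_1)\to0.$$

The four measures have a common compact support and masses bounded below, uniformly in $y$. Their weak limits along a subsequence of $y$ satisfy both (7) and (9), a contradiction. ∎

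### A.2 Loss of Identifiability

*Proof of Theorem 3.2.* The variables are $Z,Y,K^1,K^2,K^3$. Each noise is an integer variable plus an independent uniform variable on $[-\frac12,\frac12)$. Mechanisms depend only on the nearest integer, and all weights and baselines are integers. We can therefore ignore the uniform parts.

Let $p_v(x)\propto r^{|x-v|}$ on $\mathbb Z$, with $r<e^{-\lambda}$. The noise of $Y$ and of each $K^e$ has law $p_0$. The noise of $Z$ has the same form with a ratio $r_Z\le r$, chosen below. The mechanisms are

$$F(z)=\mathbb 1[z\ge1]\ \text{ for }Z\to Y,\qquad h_e(y)=\mathbb 1[y\ge e]\ \text{ for }Y\to K^e,\qquad g(k)=\mathbb 1[k\ge2]\ \text{ for }K^e\to Y.$$

**Blocks.** Block $m$ consists of

$$z=(Z_{3m-2},Z_{3m-1},Z_{3m}),\qquad y=Y_{3m+1},\qquad k_e=K^e_{3m+2},\qquad y'=Y_{3m+3}.$$

The edges $Y\to K^e$ have delay one. The effect of $k_e$ arrives at $y'$, and those of $K^e_{3m+3}$ and $K^e_{3m+4}$ arrive at time $3m+5$. The effects $y\to k_e$ and $k_e\to y'$ have strengths $\sigma_e,\sigma'_e\in\{1,2\}$. All other strengths are one, and only $z,y,y'$ have nonzero baselines.

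Observations outside the blocks follow the same equations in both models and do not influence any block. We draw the schedules of different blocks independently, so it suffices to match the law of one block. Initial values are zero, and block $0$ is generated identically in both models.

A *configuration* is $\gamma=(v,v',\sigma,\sigma')$ with $v,v'\in\{0,1,2,3\}$. Let $Q_\gamma$ be the law of $(y,k,y')$ given by

$$y=v+\text{noise},\qquad k_e=\sigma_eh_e(y)+\text{noise},\qquad y'=v'+\sum_e\sigma'_eg(k_e)+\text{noise}.$$

Let $\mathcal C_n$ be the set of configurations with $v=n$ or $v'=n$.

**Claim.** *For each $n\in\{0,1,2,3\}$, every $Q_\gamma$ is a real linear combination of the $Q_{\gamma'}$ with $\gamma'\in\mathcal C_n$.*

Record the conditional mean of $y'$ as the exponent of an indeterminate $\zeta$. Then $Q_\gamma$ is the image, under a fixed linear map, of $p_v(y)\zeta^{v'}W$, where

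$$W=\prod_ep_{\sigma_eh_e(y)}(k_e)\,\zeta^{\sigma'_eg(k_e)}.$$

Let $\mathcal W_e$ be the span of the four possible $e$-th factors. We first show that

$$h_e(\zeta-1)\mathcal W_e\subseteq\mathcal W_e+\zeta\mathcal W_e.\tag{10}$$

Put $\phi_0=(1-g)p_1$ and $\phi_1=gp_2$. Then $p_1=\phi_0+r\phi_1$ and $p_2=r\phi_0+\phi_1$. Subtracting the factor with $\sigma_e=1$ from the one with $\sigma_e=2$ shows that $u_l=h_e(\phi_1\zeta^l-\phi_0)\in\mathcal W_e$ for $l=1,2$. Moreover,

$$h_e(\zeta-1)\phi_0=u_2-\zeta u_1,\qquad h_e(\zeta-1)\phi_1\zeta^l=\zeta^{l-1}(u_2-u_1).$$

Multiplying any of the four factors by $h_e(\zeta-1)$ gives a combination of these left-hand sides. This proves (10).

Now write

$$p_v\zeta^{v'}W=p_v\zeta^nW+p_n\,\frac{p_v}{p_n}\,(\zeta^{v'}-\zeta^n)W.$$

The first term corresponds to a configuration in $\mathcal C_n$. The ratio $p_v/p_n$ is constant for $y\le0$ and for $y\ge3$, so it is a combination of $1,h_1,h_2,h_3$. The polynomial $\zeta^{v'}-\zeta^n$ is a combination of the $\zeta^l(\zeta-1)$ with $0\le l\le2$. By (10), the second term is a combination of configurations with $v=n$. This proves the claim.

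**The model with the edge.** The three baselines of $z$ are independent and uniform on $\{0,1\}$. Independently, the strengths $\sigma,\sigma'$ are uniform, and we toss a fair coin.

- On heads, all three effects of $z$ arrive at $y$. Its baseline is $0$, and that of $y'$ is uniform on $\{0,1,2,3\}$.
- On tails, the roles of $y$ and $y'$ are exchanged.

All delays lie in $\{1,\dots,5\}$ and preserve order. Given $z$ with $\sum_lF(z_l)=n$, the law of $(y,k,y')$ is a mixture $\bar Q_n$ with strictly positive weight on every configuration in $\mathcal C_n$.

**The model without the edge.** Let $q_u$ be the law of $Z_t$ at baseline $u\in\{0,1\}$. Its conditional law $\mu_b$ given $F(Z_t)=b$ does not depend on $u$. With $\eta=r_Z/(1+r_Z)$,

$$q_u=(1-\eta)\mu_u+\eta\mu_{1-u},\qquad\mu_b=\frac{(1-\eta)q_b-\eta q_{1-b}}{1-2\eta}.\tag{11}$$

Using products over the three coordinates of $z$, the law of a block in the first model is

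$$\frac18\sum_{b\in\{0,1\}^3}\mu_b\otimes\bar Q_{|b|}=\frac18\sum_{u\in\{0,1\}^3}q_u\otimes Q^*_u.$$

Each $Q^*_u$ has mass one and equals $\bar Q_{|u|}$ plus a combination of the $\bar Q_n$ with coefficients $O(\eta)$. By the claim, $Q^*_u$ is a combination of the $Q_\gamma$, $\gamma\in\mathcal C_{|u|}$, whose coefficients tend to the positive weights of $\bar Q_{|u|}$ as $\eta\to0$. For small $r_Z$ these coefficients are therefore probabilities.

The second model draws the baselines $u$ uniformly, draws $\gamma$ with these probabilities, and uses $v,v'$ as the baselines of $y,y'$. It has no edge at $Z$ and has the same law. ∎

*Proof of Proposition 3.3, vanishing strengths.* Keep $Z$ as above, and let $Y_{t+1}=\sigma_tF(Z_t)+B_t+\text{noise}$. Draw $(\sigma_t,B_t)$ independently as $(1,0)$, $(0,0)$ or $(0,1)$ with probabilities $\frac12,\frac14,\frac14$. Given $F(Z_t)=b$, the input to $Y$ is Bernoulli with parameter $\frac14+\frac b2$. For $\eta\le\frac14$, substituting (11) gives valid Bernoulli parameters conditional on the baseline of $Z_t$. So a model without the edge has the same law. ∎

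### A.3 Consistency of BRINK

*Proof of Theorem 4.1.* Constants $c,C$ depend only on $L$. Fix the pair $(i,j)$.

**Step 1: Tails and burn-in.** Let $t(x)=P(|\varepsilon^k_1|>x)$. By B3, $t(2x+\frac12)\ge t(x)^L/L$. Iterating this and applying B3 once more shows that for every constant $B$ there is $C$ with

$$p_k(u)\ge(t(x)/2)^C\qquad\text{for }|u|\le B(x+1).\tag{12}$$

The inputs $m^k_t$ are bounded, so $\mathbb E[|X^k_{t+r}|\mid\mathcal F_t]\le(1-1/L)^r|X^k_t|+C$. By Markov's inequality, with probability at least $1-\alpha/2$ all observations up to time $T$ are bounded by $\Lambda=CNT/\alpha$. We work on this event.

Put $n=\lceil L\ln\Lambda\rceil+L+1$. For $n<s\le T$, let $P_s$ now denote conditioning on $\mathcal F_{s-n}$. With $P_s$-probability at least $\frac12$, all variables in $\mathrm{Pa}(j)\cup\{i,j\}$ are bounded by a constant at time $s-\tau-1$.

**Step 2: Comparing cells.** Let $\tilde P_s$ be the corresponding law in the system cut at $s$, as defined in App. A.1. If $a_j=0$, use the limits at $+\infty$.

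Clip values to $[-L,L]$, which does not change any mechanism. Let $W$ collect the clipped values of:

- $X^k_t$ for $k\in\mathrm{Pa}(j)\cup\{i\}$ and $s-\tau\le t<s+\tau$;
- $X^j_t$ for $s-\tau\le t<s$.

Let $\mu_1$ be Lebesgue measure on $(-L,L)$ plus unit atoms at $\pm L$, and let $\mu$ be its product over the entries of $W$. On $\{|X^j_{s-1}|<L\}$, the conditional mean of $X^j_s$ is a function $m(W)$ of entries before time $s$. On this event,

$$c\,p_j(x-m(W))\,\mu(dW)\,dx\ \le\ \tilde P_s(dW,\,X^j_s\in dx)\ \le\ C\,p_j(x-m(W))\,\mu(dW)\,dx.\tag{13}$$

For the upper bound, reveal the coordinates in time order. Given the full past, each entry of $W$ has law at most $L\mu_1$, and $X^j_s$ has exactly the displayed density.

For the lower bound, restrict to the event of probability $\frac12$ from Step 1, and to unclipped entries in $[-L-1,L+1]$. Their conditional means are then bounded, so their densities are bounded below by (12) with $x=0$. Clipping maps Lebesgue measure on that interval to $\mu_1$. This proves (13).

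For each $y$, define

$$\varrho_y=\frac1T\sum_{s>n}P_s(s\in\mathcal S_y),\qquad\pi_I=\frac1{\varrho_yT}\sum_{s>n}\tilde P_s(s\in\mathcal S_y,\ X^i_s\in I,\ A_s\in\cdot).$$

These measures are supported on $[-D,D]$ for a constant $D$. Integrate $\mathbb 1[s\in\mathcal S_y,\,X^i_s\in I]\,e^{\lambda A_s}$ against the reference measure in (13). The result is $\int_Ie^{\lambda\omega_sf_{ij}(z)}dz$ times a factor that does not depend on $I$. Here $\omega_s\ge L^{-2}$ if $i\to j$, and the integral is $|I|$ otherwise. Hence there is a constant $\Gamma$ such that:

1. every $\pi_I$ has mass in $[\beta/\Gamma,1]$, by the same computation with $\lambda=0$;
2. if $i\not\to j$, then $\mathcal L_{\pi_J}(\lambda)\le\Gamma\mathcal L_{\pi_I}(\lambda)$ for all cells $I,J$;
3. if $i\to j$, then cells $I\subset I_0$ and $J\subset I_1$, with $I_0,I_1$ from B2, satisfy
$$\mathcal L_{\pi_J}(\lambda)\ge\Gamma^{-1}e^{\lambda\beta/L^2}\mathcal L_{\pi_I}(\lambda)=2\Gamma\mathcal L_{\pi_I}(\lambda).$$

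**Step 3: Estimation.** Choose $x_j$ with $P(|\varepsilon^j_1|>x_j)=\delta/(4L)$, and let $y_0=\lceil C(x_j+1)\rceil$ with $C$ large. Couple the true and cut systems through the same noise.

If $j$ lies on no cycle, the cut does not change $(X^i_s,V_s)$. Otherwise $|a_j|\ge1/L$. Suppose that $s\in\mathcal S_y$ with $y\ge y_0$, and that $|\varepsilon^j_{s+r}|\le x_j$ for $1\le r\le\tau$. Then $X^j_{s+r}$ has the sign of $a_j^r$ and modulus at least $L$, so the two systems agree. In both cases they give the same $(X^i_s,V_s)$, except with conditional probability at most $\delta/4$.

By (12) and (13), $\varrho_{y_0}\ge2\rho$ if $C_3$ is large and $T\ge2n$.

Consider the summands of (3) and the indicators of $\mathcal S_y$, over all pairs, cells, frequencies and $y\le\Lambda$. Split the sum of each, centered by its conditional expectation given $\mathcal F_{s-n}$, into $n+\tau$ martingales. By Azuma's inequality and a union bound, with probability at least $1-\alpha/2$ all their time averages are within $\delta\rho/4$ of the averaged conditional expectations, provided that

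$$T\ge C(\delta\rho)^{-2}\log^2\big(NT/(\alpha\beta)\big).$$

This condition also absorbs the first $n$ terms. It ensures $y_0\le\Lambda$, since $x_j\le4L^2/\delta$. It follows from the hypothesis of the theorem.

BRINK therefore selects some $y\ge y_0$. Dividing by $|\mathcal S_y|/T\ge\rho$ costs an error of at most $\delta/2$, and the coupling costs at most $\delta/2$. In the cut system $\Xi_s$ is independent of $(\mathbb 1[s\in\mathcal S_y],X^i_s,A_s)$. With $q$ the law of $\Xi_s$, we obtain

$$|\Phi_I(\xi_r)-e^{\mathrm i\xi_rc_0y}\,\hat q(\xi_r)\,\hat\pi_I(\xi_r)|\le\delta.\tag{14}$$

**Step 4: Correctness.** If $i\not\to j$, then $\nu_0=\pi_I$ and $\nu_1=\pi_J$ satisfy (4), by properties 1 and 2 and Eq. (14).

Let $i\to j$, and suppose that the cells in property 3 are explained by $\nu_0,\nu_1$. Put $G=\hat\pi_J\hat\nu_0-\hat\pi_I\hat\nu_1$. Then

$$G(-\mathrm i\lambda)\ge\Gamma\mathcal L_{\pi_I}(\lambda)\mathcal L_{\nu_0}(\lambda)\ge\beta^2e^{-2D\lambda}/\Gamma.\tag{15}$$

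Since $\mathbb E|\Xi_s|\le L^3$, we have $|\hat q(\xi_r)|\ge\frac12$. So (4) and (14) give $|G(\xi_r)|\le8\delta$.

The function $G$ is the transform of a signed measure of total variation at most $2$ on $[-2D,2D]$. Thus $|G^{(d+1)}(w)|\le2(2D)^{d+1}e^{2D\lambda}$ for $|\mathrm{Im}\,w|\le\lambda$.

Interpolate $G$ at $\xi_0,\dots,\xi_d$. At $-\mathrm i\lambda$, the $r$-th Lagrange polynomial has modulus at most $(2L^3d(\lambda+1))^d/(r!\,(d-r)!)$. By the Hermite–Genocchi formula, the remainder is at most $\prod_r|\mathrm i\lambda+\xi_r|/(d+1)!$ times the maximum of $|G^{(d+1)}|$ on the convex hull of the points. Hence

$$|G(-\mathrm i\lambda)|\le8\delta\,\big(4eL^3(\lambda+1)\big)^d+2e^{2D\lambda}\Big(\frac{2eD(\lambda+1)}{d+1}\Big)^{d+1}.$$

As $\lambda\asymp1/\beta$, a large $C_1$ makes the second term smaller than half of the bound in (15). A large $C_2$ then does the same for the first term. This is a contradiction, so BRINK reports the edge. ∎

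### A.4 Lower Bound

*Proof of Theorem 4.2 and of Proposition 3.3 for unbounded baselines.*

**Step 1: An exact match with unbounded baselines.** Let $F:\mathbb R\to[0,1]$ be smooth, supported in $(-2,2)$, and equal to one on $[-1,1]$. Consider

$$Z_t=U_t+\varepsilon^Z_t,\qquad Y_{t+1}=\beta F(Z_t)+hB_t+\varepsilon^Y_{t+1},\qquad h=K\beta,$$

where $K$ is a large absolute constant. The noise of $Z$ has density $p(z)=\frac12e^{-|z|}$, and that of $Y$ is standard normal. The variables $U_t,B_t$ are independent, with densities $\upsilon=\frac14\mathbb 1_{[-2,2]}$ and $\varphi(v)=1/(\pi\cosh v)$. Take $Z_0=3$ and let $Y_1$ be pure noise.

The pair $(Z_t,\ B_t+F(Z_t)/K)$ has density $r(z)\varphi(v-F(z)/K)$, where $r=p*\upsilon$. Convolution with $p$ inverts $1-\partial^2$. This density is therefore the convolution with $p$, in the first variable, of

$$\chi(u,v)=(1-\partial_u^2)\big[r(u)\varphi(v-F(u)/K)\big].$$

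Expanding gives $\upsilon(u)\varphi(v-F(u)/K)$ plus terms that vanish outside the support of $F$. Those terms are $O(1/K)\varphi(v)$, because $|\varphi'|,|\varphi''|\le\varphi$. For large $K$,

$$\tfrac12\upsilon(u)\varphi(v)\le\chi(u,v)\le2\upsilon(u)\varphi(v),\qquad\int\chi(u,v)\,dv=\upsilon(u).$$

So the model without the edge, with $(U_t,B_t)$ drawn independently from $\chi$, has exactly the same law. This completes the proof of Proposition 3.3.

**Step 2: Bounding the baselines.** Let $\psi$ be a probability density with $\varphi/2\le\psi\le2\varphi$. For large $d$, we construct a probability density on $[-8d,8d]$ with the same moments of order less than $d$.

For $\theta\in[0,1)$, let $l^\theta_0,\dots,l^\theta_{d-1}$ be the Lagrange polynomials for the nodes $\theta,\dots,\theta+d-1$. For $|v|>8d$,

$$|l^\theta_k(v)|\le\frac{(4|v|)^{d-1}}{(d-1)!}\le8^de^{|v|/2}.$$

Define $\sigma$ on $[0,d)$ by $\sigma(\theta+k)=\int_{|v|>8d}l^\theta_k(v)\psi(v)\,dv$. By Lagrange's formula, $\psi\mathbb 1_{[-8d,8d]}+\sigma$ has the required moments, including total mass one. It is nonnegative for large $d$, since $|\sigma|\le C8^de^{-4d}$ while $\psi\ge e^{-d}/(2\pi)$ on $[0,d]$.

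Take $d=\lfloor1/(8h)\rfloor$. Apply this construction to $\varphi$ in the first model, and to each $\chi(u,\cdot)/\upsilon(u)$ in the second. The new baselines $h\tilde B_t$ lie in $[-1,1]$, so both new models belong to $\mathcal M(L,\beta)$.

**Step 3: The change is almost invisible.** Let $\phi$ be the standard normal density. By orthogonality of the Hermite polynomials, $\|\phi^{(d)}\|_1\le\sqrt{d!}$. By Taylor's formula in $L^1$, the replacement changes the law of $(Z_t,Y_{t+1})$ in total variation by at most

$$\frac{\mathbb E|hB_t|^d+\mathbb E|h\tilde B_t|^d}{d!}\,\|\phi^{(d)}\|_1\le\frac{3h^dd!+1}{\sqrt{d!}}\le\frac4{\sqrt{d!}}.$$

These pairs are independent over $t$. The two new models are therefore within $8T/\sqrt{d!}$ in total variation on $T$ observations. Since $d\asymp1/\beta$, this is at most $\frac14$ when $T\le\beta^{-c/\beta}$ and $\beta$ is small. Every estimator then errs with probability at least $\frac38$ under one of the two models. By averaging, it errs with probability at least $\frac13$ under some deterministic schedule. ∎

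### A.5 Limitations

**Causal model.** We do not treat instantaneous effects, state-dependent schedules, strengths that change sign, or noise laws that change over time. Theorem 3.1 gives sufficient conditions and is not a complete classification. For example, it leaves open short feedback loops with a mixture of bounded and unbounded mechanisms when both delays and strengths vary freely.

**Impossibility results.** The constructions in Theorems 3.2 and 4.2 use $a_j=0$ and varying baselines. They do not establish the same obstructions when baselines are constant or when all autoregressive coefficients are bounded away from zero.

**BRINK.** The constants grow quickly with $L$. The estimator serves to determine the statistical limit, and we have not evaluated it empirically.
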